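\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{EC.\arabic{aplemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\Loss}{\operatorname{Loss}_\epsilon}
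\newcommand{\Risk}{\mathfrak M_N}

\begin{document}
\begin{center}
{\LARGE\bfseries Paying Only for What Is at Stake: Price-Sensitive Sample Complexity of Robust Product Line Design\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\par\smallskip

\textbf{Problem definition.}
A firm picks a product line from a family $\cL$ by maximizing worst-case revenue over an $\ell_1$-Wasserstein ball around $N$ independently sampled utility vectors. \citet{liu2026} bound the resulting loss in robust revenue by $O(\bar r\sqrt{\log|\cL|/N})$, where $\bar r$ is the highest price. We ask how the attainable loss depends on the entire price list.

\textbf{Methodology/results.}
We assign each product a \emph{stake}, computed from the prices and constraints, and settle the products with small stakes before looking at the data. For every family and every positive radius, this replaces $\log|\cL|$ by a price-weighted width. The new bound is never larger in order and can be smaller by an unbounded factor. Without constraints, it is the minimax loss over all utility distributions, up to universal constants, for every price list and sample size. It is also minimax optimal under a cardinality bound of at least two, and under any downward-closed constraint that always admits the top product, provided the other constrained products are priced a fixed fraction below $\bar r$. For an unconstrained, sufficiently large catalog with prices $\bar r/i$, the minimax loss is $\Theta(\bar r\sqrt{\log N/N})$, whereas the unscreened optimizer can lose $\bar r/40$.

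\textbf{Managerial implications.}
In an unconstrained catalog, the worst-case need for data is driven by mid-priced products. Very cheap products should be dropped, and products priced close to the top should be offered, whatever the sample says. The thresholds should loosen as the sample grows.

\smallskip
{\small\noindent\textbf{Keywords:} Product Line Design, Distributionally Robust Optimization, Minimax Sample Complexity.\par}

\section{Introduction}\label{sec:intro}

Product line design (PLD) asks which of many candidate variants a firm should offer to customers with differing tastes. Under random utility maximization, each customer buys the available alternative of highest utility. The firm knows its prices, but it sees the distribution of utilities only through a sample.

\citet{liu2026} hedge against errors in this distribution through Wasserstein distributionally robust optimization (DRO). Their Theorem~1 shows that optimizing the empirical robust objective loses $O(\bar r\sqrt{\log|\cL|/N})$ against the population optimum. With $A$ candidates and no constraint, this is $O(\bar r\sqrt{A/N})$. Every product is thus charged at the highest price, and the bound is uninformative once candidates outnumber respondents.

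Yet some decisions matter less than others. Wrongly omitting a product of price $r_i$ costs at most $r_i$ per customer, and wrongly offering it costs at most $\bar r-r_i$. It is not obvious that these smaller amounts govern the statistical error. A cheap product can divert a customer from the most expensive one, so it can create sampling noise of order $\bar r$.

We show that they do govern the error, provided that the least consequential decisions are made without the data. In the unconstrained case, put $\sigma_i=\min\{r_i,\bar r-r_i\}$. Up to universal constants, the best worst-case loss of any method is the smaller of $\max_i\sigma_i$ and the least $\tau>0$ satisfying
\[
N\tau^2\ \ge\ \bar r\Big(\bar r+\sum_{i:\,\sigma_i>\tau}\sigma_i\Big).
\]
Under constraints, our upper bound replaces the sum by the expected value of a randomly weighted linear problem over $\cL$.

\subsection{Main Contributions}
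\begin{itemize}
\item \textbf{A price-sensitive guarantee.} Theorem~\ref{thm:upper} sharpens the value and loss bounds in Theorem~1 of \citet{liu2026} under the same assumptions. It covers every feasible family and holds simultaneously for all positive radii. It applies to the screened optimizer and, with an extra term of order $\bar r\log|\cL|/N$, to the original one.

\item \textbf{A matching lower bound.} Theorem~\ref{thm:minimax} determines the minimax loss for each individual price list and downward-closed family satisfying two conditions on the top product. Both conditions hold automatically without constraints. Proposition~\ref{prop:saa} shows that the unscreened optimizer can miss this rate by an unbounded factor.

\item \textbf{Consequences for computation.} Screening only fixes decision variables, and the guarantee extends to approximate optimizers. As a secondary result, we reduce the number of subproblem calls in Theorem~2 of \citet{liu2026} from linear to logarithmic in its instance-dependent ratio.
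\end{itemize}

\subsection{Related Literature}

The closest work is \citet{liu2026}, whose model and dual formula we use. Their dependence on $\log|\cL|$ is the classical one for sample-average approximation over a finite set \citep{kleywegt2002}. \citet{khalid2025} develop fast algorithms for the non-robust sampled problem and refer to those classical rates. General guarantees for Wasserstein DRO are expressed through complexities of the loss class \citep{lee2018,gao2023} and do not address the role of prices.

A second stream learns assortments from observed choices under the multinomial logit model. \citet{han2025} and, for Kullback--Leibler ambiguity, \citet{lu2026} obtain nearly minimax rates that differ between uniform and nonuniform revenues. \citet{ahmadnejadsaein2026} show that the minimax regret with no observations is determined by the exclusion and inclusion costs $r_i$ and $\bar r-r_i$. In our notation it equals $\max_i\sigma_i$. We determine how these costs accumulate across products when $N$ utility vectors are drawn from an arbitrary distribution. The fact that deleting cheap products preserves expensive sales also underlies the analysis of revenue-ordered assortments \citep{aouad2018,berbeglia2020}.

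Our proofs draw on several established ideas. The upper bound combines information bounds on selection bias \citep{russo2016,xu2017}, their chained versions \citep{audibert2007,asadi2018}, and localization \citep{bartlett2005}. Bounding entropy by a randomly weighted maximum goes back to \citet{barvinok2007}; see also \citet{hazan2012}. The lower bound uses the methods of Le Cam and Assouad \citep{tsybakov2009}, together with a random assignment of scales in the spirit of color coding \citep{alon1995}. The ingredients specific to this paper are the comparison inequality in Lemma~\ref{lem:compare} and the customer populations used in the lower bounds.

\subsection{Organization}
Section~\ref{sec:model} recalls the model. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:comp} discusses computation, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

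\section{The Empirical DRO Model}\label{sec:model}

The candidates are $\cA=\{1,\dots,A\}$, with $A\ge2$ and prices $\bar r=r_1\ge\dots\ge r_A>0$. The outside option has index $0$ and price $r_0=0$. The feasible lines form a nonempty family $\cL$ of subsets of $\cA$. Logarithms are natural, $H$ is Shannon entropy, and $c,C,C_1$ are positive universal constants.

For a line $\cS$, a multiplier $\lambda\ge0$, and a utility vector $\boldsymbol u\in\mathbb R^{A+1}$, let
\begin{equation}\label{eq:phi}
\phi_{\cS,\lambda}(\boldsymbol u)=\min_{i\in\cS\cup\{0\}}\Big\{r_i+\lambda\Big(\max_{j\in\cS\cup\{0\}}u_j-u_i\Big)\Big\}.
\end{equation}
This function lies in $[0,\bar r]$. It is continuous, concave, and nondecreasing in $\lambda$, and it vanishes at $\lambda=0$.

Let the utility distribution $Q$ have a finite first moment, and put $\mu_\cS(\lambda)=\E_Q[\phi_{\cS,\lambda}]$. By Proposition~1 of \citet{liu2026}, the worst-case expected revenue of $\cS$ over the $\ell_1$-Wasserstein ball of radius $\epsilon>0$ around $Q$ is
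\begin{equation}\label{eq:dual}
R_\epsilon(\cS;Q)=\max_{\lambda\ge0}\{\mu_\cS(\lambda)-\lambda\epsilon\}.
\end{equation}
Write $V^\star_\epsilon=\max_{\cS\in\cL}R_\epsilon(\cS;Q)$ and $\Loss(\cS)=V^\star_\epsilon-R_\epsilon(\cS;Q)$.

The firm observes $N$ independent draws from $Q$. Replacing $Q$ by their empirical distribution $\widehat Q_N$ defines $\hat\mu_\cS$ and $\hat R_\epsilon(\cS)$. Our benchmark is Theorem~1 of \citet{liu2026}. With probability at least $1-\alpha$, it bounds the uniform deviation $\sup_{\cS,\lambda}|\hat\mu_\cS(\lambda)-\mu_\cS(\lambda)|$ and the error in the optimal value by
\begin{equation}\label{eq:old}
\bar r\min\Big\{1,\frac{\sqrt\pi+\sqrt{\log(|\cL|/\alpha)}}{\sqrt{2N}}\Big\},
\end{equation}
and the loss of an empirical optimizer by twice this amount.

\section{Price-Sensitive Statistical Guarantees}\label{sec:upper}

\subsection{Stakes and Screening}

Call product $i$ \emph{removable} if $\cS\setminus\{i\}\in\cL$ for all $\cS\in\cL$, and \emph{addable} if $\cS\cup\{i\}\in\cL$ for all $\cS\in\cL$.

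\begin{definition}[Stake and Width]
The \emph{stake} $\sigma_i$ of product $i$ is the smallest of the following numbers that applies: $\bar r$; $r_i$, if $i$ is removable; and $\bar r-r_i$, if $i$ is addable. For $\tau\ge0$, let $\cA_\tau=\{i:\sigma_i>\tau\}$. With independent exponential variables $\xi_i$ of mean one, the \emph{width} is
\[
w(\tau)=\min\Big\{\bar r\log|\cL|,\ \ \E\max_{\cS\in\cL}\sum_{i\in\cS\cap\cA_\tau}\sigma_i\xi_i\Big\}.
\]
The \emph{critical level} is $\tau_N=\min\{\tau>0:\bar r(\bar r+w(\tau))\le N\tau^2\}$.
\end{definition}

The last minimum exists because $w$ is nonincreasing and right-continuous. None of these quantities depends on $Q$ or $\epsilon$. Without constraints, $\sigma_i=\min\{r_i,\bar r-r_i\}$ and $w(\tau)=\sum_{i\in\cA_\tau}\sigma_i$. Under a cardinality bound $p<A$, we have $\sigma_i=r_i$, and the maximum is the sum of the $p$ largest terms.

Let $\cO_\tau$ be the set of removable products with $r_i\le\tau$. Let $\cF_\tau$ be the set of addable products outside $\cO_\tau$ with $r_i\ge\bar r-\tau$. For $\tau<\bar r$, these sets partition $\cA\setminus\cA_\tau$. The \emph{screened family} is
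\[
\cL_\tau=\{\cS\in\cL:\ \cF_\tau\subseteq\cS,\ \cS\cap\cO_\tau=\emptyset\}.
\]
Screening costs at most $\tau$, however many products it settles.

\begin{lemma}[Cost of Screening]\label{lem:screen}
For $\cS\in\cL$, the line $\cS^\tau=(\cS\setminus\cO_\tau)\cup\cF_\tau$ belongs to $\cL_\tau$, and $\phi_{\cS^\tau,\lambda}\ge\phi_{\cS,\lambda}-\tau$ pointwise for every $\lambda\ge0$.
\end{lemma}

\subsection{Finite-Sample Accuracy}

The analysis reveals the chosen line in decreasing order of stake. We first need to control how much two good lines can differ once they agree on all large stakes. For $z\in[0,\bar r]$, let $d(z)=\min\{z,\bar r-z\}$ and
\[
\psi_\rho(z)=\big[4\rho-|d(z)-4\rho|\big]_+ .
\]
This function is $1$-Lipschitz and at most $d(z)$. It equals $d(z)$ when $d(z)\le4\rho$ and vanishes when $d(z)\ge8\rho$.

\begin{lemma}[Comparison of Two Lines]\label{lem:compare}
Let $0<\rho\le\bar r/8$, and let $\cS,\cS'\in\cL$ agree on $\cA_\rho$. Then $\cJ=(\cS\cup\cS')\setminus\cO_\rho$ is feasible, and for every $\lambda\ge0$, pointwise,
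\[
|\phi_{\cS,\lambda}-\phi_{\cS',\lambda}|
\le3\big(2\phi_{\cJ,\lambda}-\phi_{\cS,\lambda}-\phi_{\cS',\lambda}\big)
+4\psi_\rho(\phi_{\cS,\lambda})+4\psi_\rho(\phi_{\cS',\lambda}).
\]
\end{lemma}

If both lines are nearly optimal, the first term cannot have a large mean, because $\cJ$ is feasible. The other terms, divided by $\rho$, have a bounded sum over dyadic values of $\rho$. This is why no logarithmic factor is lost across price scales. The next lemma bounds the information revealed along the way.

\begin{lemma}[Width Bounds Weighted Entropy]\label{lem:entropy}
For every random line $\cS$ with values in $\cL$ and every $\tau\ge0$,
\[
\int_0^{\bar r}H\big(\cS\cap\cA_{\max\{s,\tau\}}\big)\,ds\le w(\tau).
\]
\end{lemma}

Let $\mu^\star(\lambda)=\max_{\cS\in\cL}\mu_\cS(\lambda)$, and let $\Delta(\cS,\lambda)=\mu^\star(\lambda)-\mu_\cS(\lambda)$ be the suboptimality of $\cS$ at multiplier $\lambda$.

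\begin{theorem}[Price-Sensitive Finite-Sample Accuracy]\label{thm:upper}
Fix any nonempty family $\cL$, $\tau>0$, and $\alpha\in(0,1)$. Let $(\cK,\Lambda)$ be either $(\cL_\tau,0)$ or $(\cL,\log|\cL|)$, and set
\[
\beta=C\Big(\tau+\frac{\bar r\,\big(w(\tau)+\bar r\log(e/\alpha)\big)}{N\tau}+\frac{\bar r\Lambda}{N}\Big).
\]
With probability at least $1-\alpha$,
\begin{equation}\label{eq:local}
|\hat\mu_\cS(\lambda)-\mu_\cS(\lambda)|\le\tfrac12\Delta(\cS,\lambda)+\beta
\qquad\text{for all }\cS\in\cK,\ \lambda\ge0.
\end{equation}
On this event, for all $\epsilon>0$ and $\cS\in\cK$, the value $\widehat V_\epsilon=\max_{\cT\in\cK}\hat R_\epsilon(\cT)$ satisfies
\begin{equation}\label{eq:main}
|\widehat V_\epsilon-V^\star_\epsilon|\le2\beta,
\qquad
\Loss(\cS)\le2\big(\widehat V_\epsilon-\hat R_\epsilon(\cS)\big)+6\beta .
\end{equation}
\end{theorem}

Since $w\le\bar r\log|\cL|$ and no error exceeds $\bar r$, the choice $\tau=\bar r\sqrt{\log(e|\cL|/\alpha)/N}$ recovers the value and loss bounds based on~\eqref{eq:old}, up to a constant. We have not optimized that constant.

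\begin{corollary}[Expected Loss]\label{cor:expected}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\widehat\cS\in\cL_{\tau_N}$ attains at least $1-\delta$ times the maximum of $\hat R_\epsilon$ over $\cL_{\tau_N}$, where $\delta\in[0,1)$, then $\E[\Loss(\widehat\cS)]\le2\delta V^\star_\epsilon+C\tau_N$.
\item[(ii)] If $\widehat\cS$ maximizes $\hat R_\epsilon$ over $\cL$, then
\[
\E[\Loss(\widehat\cS)]\le C\Big(\sqrt{\frac{\bar r(\bar r+w(0))}{N}}+\frac{\bar r\log|\cL|}{N}\Big).
\]
\end{enumerate}
\end{corollary}

For example, take $r_i=\bar r/i$ and no constraint. The benchmark has order $\bar r\sqrt{A/N}$. Part~(ii) gives $\bar r(\sqrt{\log A/N}+A/N)$ for the same optimizer. Part~(i) with $\delta=0$ gives $\bar r\sqrt{\log(eN)/N}$, regardless of $A$.

\section{Minimax Optimality}\label{sec:lower}

Fix the prices, the family, and $\epsilon>0$. The minimax loss is
\[
\Risk=\inf_{\widehat\cS}\ \sup_Q\ \E[\Loss(\widehat\cS)].
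\]
The infimum is over all possibly randomized rules that map the sample to $\cL$. The supremum is over all $Q$ with a finite first moment. Let $\sigma_*=\max_{i\ge2}\sigma_i$.

\begin{theorem}[Minimax Loss]\label{thm:minimax}
Suppose that $\cL$ is closed under taking subsets and contains every singleton. Assume also that, for some $g\in(0,1]$:
\begin{enumerate}
\item[(A1)] every feasible line is a union of two lines, each of which remains feasible when product~$1$ is added;
\item[(A2)] every product $i\ge2$ that is not addable has $r_i\le(1-g)\bar r$.
\end{enumerate}
Then, for every $N\ge1$ and $\epsilon>0$,
\[
c\,g\min\{\sigma_*,\tau_N\}\ \le\ \Risk\ \le\ C\min\{\sigma_*,\tau_N\}.
\]
\end{theorem}

Without constraints, both conditions hold with $g=1$ for every price list. Condition~(A1) also holds under any cardinality bound $p\ge2$, and whenever product~$1$ is addable. Condition~(A2) holds whenever $r_2\le(1-g)\bar r$. The next corollary shows one case in which the benchmark rate can be improved and one in which it cannot.

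\begin{corollary}[Dispersed and Comparable Prices]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose there is no constraint, $r_i=\bar r\,i^{-a}$ with $a>0$, and $A\ge N\ge2$. Up to constants depending only on $a$,
\[
\Risk\asymp\bar r\times
\begin{cases}
N^{-a/(1+a)},&a<1,\\
\sqrt{\log N/N},&a=1,\\
N^{-1/2},&a>1.
\end{cases}
\]
\item[(ii)] Under the assumptions of Theorem~\ref{thm:minimax}, suppose $g\bar r\le r_i\le(1-g)\bar r$ for all $i\ge2$. Then $\Risk\asymp\bar r\min\{1,\sqrt{\log|\cL|/N}\}$, up to constants depending only on $g$.
\end{enumerate}
\end{corollary}

The unscreened optimizer does not attain these rates in general. It offers a cheap product whenever the sample shows a buyer for it and no diverted customer.

\begin{proposition}[Loss without Screening]\label{prop:saa}
Suppose there is no constraint and $n$ products have price at most $\bar r/4$. For every $N$ and $\epsilon>0$, there is a distribution $Q$ under which every maximizer $\widehat\cS$ of $\hat R_\epsilon$ over $\cL$ satisfies
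\[
\E[\Loss(\widehat\cS)]\ge\frac{\bar r}{40}\min\Big\{1,\frac nN\Big\}.
\]
\end{proposition}

Hence the last term in Corollary~\ref{cor:expected}(ii) cannot be removed. In Corollary~\ref{cor:examples}(i) with $A\ge N+4^{1/a}$, the unscreened optimizer can lose $\bar r/40$, although the minimax loss tends to zero.

\section{Computational Implications}\label{sec:comp}

Under a cardinality bound $p<A$, screening deletes the products priced at most $\tau_N$. The Adaptive Parametric Search of \citet{liu2026} can be run on the remaining catalog, and Corollary~\ref{cor:expected}(i) applies to its output.

Their bound on the work of that search can also be improved. Let $h(\lambda)=\max_\cS\hat\mu_\cS(\lambda)-\lambda\epsilon$, with the maximum taken over the cardinality family being searched. One \emph{call} evaluates $h$ exactly and returns a maximizing line. As in their Theorem~2, suppose that $\epsilon>0$ and $V=\max h>0$. They compute numbers $\lambda^u$ and $L^+>0$ such that $[0,\lambda^u]$ contains a maximizer of $h$ and all difference quotients of $h$ on this interval lie in $[-\epsilon,L^+]$. With $K=L^+\epsilon/(L^++\epsilon)$ and $x=K\lambda^u/V$, their theorem guarantees relative accuracy $\delta$ in fewer than $2\max\{1,x/\delta\}+1$ calls.

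\begin{proposition}[Number of Calls]\label{prop:calls}
In this setting, for every $\delta\in(0,1)$, a line with $\hat R_\epsilon(\cS)\ge(1-\delta)V$ can be found, without knowing $V$, in at most $4+3\delta^{-1}\log(1+2x)$ calls.
\end{proposition}

The proof is elementary and uses a shifted geometric grid. Discretizing a dual multiplier is a standard device in robust combinatorial optimization \citep{bertsimas2003,elbassioni2019}. Each call still solves an NP-hard problem.

\section{Conclusion}\label{sec:con}

The sampling loss in robust PLD is bounded by a price-weighted width of the feasible family. Under the conditions of Theorem~\ref{thm:minimax}, this width determines the minimax loss. The optimal order is attained by screening and then optimizing, or by a fixed line when all stakes other than the top product's are small.

Two questions remain open. The first is the minimax loss when (A1) or (A2) fails, for instance when several capacity-constrained products share the top price. The second is the rate when utilities are bounded by a small multiple of $\epsilon$, since our lower bounds use utility gaps that are large relative to the radius.

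\appendix
\section*{Appendix}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{Proofs}

Dividing prices and multipliers by $\bar r$ leaves $\epsilon$ unchanged, so we take $\bar r=1$. We write $Qf=\E_Q[f]$. For fixed $\lambda$ and $\boldsymbol u$, abbreviate $\phi_\cS=\phi_{\cS,\lambda}(\boldsymbol u)$. Two facts will be used repeatedly.
\begin{itemize}
\item[(P1)] \emph{If $\phi_\cS>\rho$, then deleting products priced at most $\rho$ does not lower $\phi_\cS$.} A utility maximizer has price at least $\phi_\cS$, so it is not deleted. The maximum in~\eqref{eq:phi} is therefore unchanged, and the minimum has fewer terms.
\item[(P2)] \emph{We have $\phi_{\cS\cup\cT}\ge\min\{\phi_\cS,\phi_\cT\}$ and $\phi_{\cS\cup\cT}\ge\min\{\phi_\cS,\min_{i\in\cT}r_i\}$.} Enlarging a line can only raise each existing term in~\eqref{eq:phi}, and the term of product $i$ is at least $r_i$. In particular, adding product~$1$ never lowers $\phi_\cS$.
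\end{itemize}

\subsection{Proof of Lemma~\ref{lem:screen}}
Feasibility follows by deleting and adding one product at a time. If $\phi_\cS\le\tau$, the inequality follows from $\phi_{\cS^\tau}\ge0$. Otherwise, (P1) and (P2) give $\phi_{\cS^\tau}\ge\min\{\phi_\cS,1-\tau\}\ge\phi_\cS-\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
Since $\cS'\setminus\cS\subseteq\cO_\rho\cup\cF_\rho$, the line $\cJ$ arises from $\cS\setminus\cO_\rho$ by adding products in $\cF_\rho$. It is therefore feasible. Write $a=\phi_\cS$, $b=\phi_{\cS'}$, and $z=\phi_\cJ$. By symmetry, assume $a\ge b$.

If $a\le\rho$, then $a-b-3(2z-a-b)\le4a+4b=4\psi_\rho(a)+4\psi_\rho(b)$.

If $a>\rho$ and $b<1-4\rho$, then (P1) and (P2) give $z\ge\min\{a,1-\rho\}$. Thus $a-z\le[a-1+\rho]_+$. When this positive part is nonzero, it is at most $\rho$ and $a-b>3\rho$. Hence $a-z\le(a-b)/3$, which gives $3(2z-a-b)\ge a-b$.

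If $b\ge1-4\rho$, then $a\ge b\ge1/2>\rho$. Apply (P1) to both lines and (P2) to their union to get $z\ge b$. Then $a-b-3(2z-a-b)\le4(a-b)\le4(1-b)=4\psi_\rho(b)$. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}
Order $\cA_\tau$ by decreasing stake. Let $x_i=\Ind\{i\in\cS\}$, and let $h_i$ be the conditional entropy of $x_i$ given the earlier indicators. By the chain rule, the integral equals $\sum_{i\in\cA_\tau}\sigma_ih_i$. This is at most $H(\cS)\le\log|\cL|$.

For the other bound, take independent uniform variables $v_i$ on $(0,1)$ and set $\zeta_i=\log(v_i/(1-v_i))$. Generate the indicators in order by $x_i=\Ind\{v_i>1-q_i\}$, where $q_i$ is the conditional probability that $i\in\cS$ given the earlier indicators. This reproduces their joint law. Since
\[
\int_{1-q}^1\log\frac v{1-v}\,dv=-q\log q-(1-q)\log(1-q),
\]
we have $\E[\zeta_ix_i]=h_i$. The variables $\xi_i=-\log(1-v_i)\ge\zeta_i$ are independent exponentials of mean one. Therefore
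\[
\sum_{i\in\cA_\tau}\sigma_ih_i\le\E\sum_{i\in\cA_\tau}\sigma_i\xi_ix_i\le\E\max_{\cT\in\cL}\sum_{i\in\cT\cap\cA_\tau}\sigma_i\xi_i. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

We start with a standard bound on selection bias, in the conditional form that we need.

\begin{aplemma}[Selection Bias]\label{lem:bias}
Let $\mathcal E$ be an event of probability at least $\alpha$. Let $\tE$ and $H$ denote expectation and entropy under $\PP(\cdot\mid\mathcal E)$. If $Z$ is a finite-valued function of the sample and the $f_z$ are fixed functions with $|f_z|\le1$, then for $\theta\in(0,1]$,
\[
\tE[(\widehat Q_N-Q)f_Z]\le\theta\,\tE[Qf_Z^2]+\frac{H(Z)+\log(1/\alpha)}{N\theta}.
\]
\end{aplemma}
\begin{proof}
Put $M_z=\exp\{N\theta(\widehat Q_N-Q)f_z-N\theta^2Qf_z^2\}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E M_z\le1$. Let $\pi$ be the law of $Z$ given $\mathcal E$. By Jensen's inequality,
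\[
\tE\log M_Z-H(Z)=\tE\log(\pi(Z)M_Z)\le\log\tE\sum_z\pi(z)M_z\le\log(1/\alpha).\qedhere
\]
\end{proof}

If $\tau>1/8$, then \eqref{eq:local} holds trivially for $C\ge8$. We therefore prove it for $\tau\le1/8$. Write $D(\cS,\lambda)=\hat\mu_\cS(\lambda)-\mu_\cS(\lambda)$ and $B=\beta/C$.

\emph{Reduction to a finite set.} Extend all functions of $\lambda$ to $\lambda=\infty$ by taking limits; Lemma~\ref{lem:compare} remains valid there. For each $\cS$, the function $\mu^\star+\mu_\cS$ is continuous and nondecreasing, with values in $[0,2]$. Choose a deterministic grid $\Gamma_\cS\subseteq[0,\infty]$ of at most $3/\tau$ points, including both endpoints, on which consecutive values of this function differ by at most $\tau$. If $\lambda$ lies between consecutive grid points $\lambda^-$ and $\lambda^+$, monotonicity gives
\begin{equation}\label{eq:grid}
D(\cS,\lambda^-)-\tau\le D(\cS,\lambda)\le D(\cS,\lambda^+)+\tau,
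\qquad
\Delta(\cS,\lambda^\pm)\le\Delta(\cS,\lambda)+\tau.
\end{equation}

Fix a sign $s\in\{-1,1\}$. Let $X=(\cS,\lambda)$ maximize $sD-\Delta/2$ over $\cS\in\cK$ and $\lambda\in\Gamma_\cS$. We will show that, for every event $\mathcal E$ of probability at least $\alpha$,
\begin{equation}\label{eq:goal}
\tE[sD(X)-\Delta(X)/2]\le C_1B.
\end{equation}
All laws and entropies in the proof of~\eqref{eq:goal} are conditional on $\mathcal E$. Put $\bar\Delta=\tE\Delta(X)$.

\emph{The chain.} Let $\rho_k=2^k\tau$ for $k=0,\dots,m$, where $1/16<\rho_m\le1/8$. Define
\[
Z_{-1}=X,\qquad Z_k=\big(\cS\cap\cA_{\rho_k},\ \lfloor\mu^\star(\lambda)/\rho_k^2\rfloor\big),\quad 0\le k\le m.
\]
Each $Z_k$ is a function of $Z_{k-1}$. Set $f_k(\boldsymbol u)=\tE[\phi_X(\boldsymbol u)\mid Z_k]$, so that
\begin{equation}\label{eq:chain}
\phi_X=f_m+\sum_{k=0}^m(f_{k-1}-f_k).
\end{equation}
The increment $f_{k-1}-f_k$ is determined by $Z_{k-1}$ and is bounded by one in absolute value.

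\emph{Second moments.} Let $X'=(\cS',\lambda')$ be a conditionally independent copy of $X$ given $Z_k$. By Jensen's inequality,
\[
v_k:=\tE\,Q(f_{k-1}-f_k)^2\le\tE\,Q(\phi_X-f_k)^2
=\tfrac12\tE\,Q(\phi_X-\phi_{X'})^2\le\tfrac12\tE\,Q|\phi_X-\phi_{X'}|.
\]
Consider a realization with $\lambda\le\lambda'$, and let $\eta=\mu_\cS(\lambda')-\mu_\cS(\lambda)=Q|\phi_{\cS,\lambda'}-\phi_X|$. Since $X$ and $X'$ share $Z_k$, we have $\mu^\star(\lambda')-\mu^\star(\lambda)\le\rho_k^2$. Hence
\[
0\le\Delta(\cS,\lambda')\le\Delta(X)+\rho_k^2-\eta.
\]
Apply Lemma~\ref{lem:compare} at $\lambda'$. Because $\cJ$ is feasible, the expression multiplied by $3$ has mean at most $\Delta(\cS,\lambda')+\Delta(X')$. Since $\psi=\psi_{\rho_k}$ is $1$-Lipschitz,
\begin{align*}
Q|\phi_X-\phi_{X'}|
&\le\eta+3\big(\Delta(X)+\rho_k^2-\eta+\Delta(X')\big)+4\big(Q\psi(\phi_X)+\eta+Q\psi(\phi_{X'})\big)\\
&\le5\rho_k^2+5\Delta(X)+5\Delta(X')+4Q\psi(\phi_X)+4Q\psi(\phi_{X'}).
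\end{align*}
The last bound is symmetric in $X$ and $X'$, so it also holds when $\lambda>\lambda'$. Thus
\[
v_k\le3\rho_k^2+5\bar\Delta+4\,\tE\,Q\psi_{\rho_k}(\phi_X).
\]
For each $z\in[0,1]$, we have $\sum_k\psi_{\rho_k}(z)/\rho_k\le\sum_{k:\rho_k>d(z)/8}d(z)/\rho_k\le16$. Set $\theta_k=\tau/(20\rho_k)$. Using $\sum_k\theta_k\le1/10$ and $\sum_k\rho_k\le1/4$, we obtain
\begin{equation}\label{eq:var}
\sum_{k=0}^m\theta_kv_k\le\bar\Delta/2+4\tau.
\end{equation}

\emph{Entropies.} On $(\rho_k/2,\rho_k)$, the integrand in Lemma~\ref{lem:entropy} is at least $H(\cS\cap\cA_{\rho_k})$. The second coordinate of $Z_k$ takes at most $\rho_k^{-3}$ values. Therefore
\[
T:=\sum_{k=0}^m\rho_kH(Z_k)\le2w(\tau)+3\sum_{k=0}^m\rho_k\log(1/\rho_k)\le2w(\tau)+3.
\]
If $\cK=\cL_\tau$, then $Z_0$ determines $\cS$. So for either choice of $\cK$, we have $H(Z_{-1})\le H(Z_0)+\Lambda+\log(3/\tau)$. As $\tau\log(3/\tau)\le1$, it follows that
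\begin{equation}\label{eq:ent}
\sum_{k=0}^m\rho_kH(Z_{k-1})\le3T+\tau\Lambda+1,\qquad H(Z_m)\le16T.
\end{equation}

\emph{Combining the bounds.} Multiply~\eqref{eq:chain} by $s$. Apply Lemma~\ref{lem:bias} to the first term with $\theta=\tau$ and to increment $k$ with $\theta=\theta_k$. This gives
\[
\tE[sD(X)]\le\tau+\frac{H(Z_m)+\log(1/\alpha)}{N\tau}
+\sum_{k=0}^m\Big(\theta_kv_k+\frac{20\rho_k\big(H(Z_{k-1})+\log(1/\alpha)\big)}{N\tau}\Big).
\]
Substituting~\eqref{eq:var} and~\eqref{eq:ent} proves~\eqref{eq:goal}. The event $\{sD(X)-\Delta(X)/2>C_1B\}$ must then have probability less than $\alpha$, since otherwise it could serve as $\mathcal E$. Use this for both signs with $\alpha/2$ in place of $\alpha$, and apply~\eqref{eq:grid}. This proves~\eqref{eq:local} for a large enough $C\ge8$.

\emph{Values and losses.} Now let $\tau>0$ be arbitrary and suppose that~\eqref{eq:local} holds. For $\cS\in\cK$, it gives $\hat\mu_\cS\le(\mu_\cS+\mu^\star)/2+\beta$. Subtracting $\lambda\epsilon$ and maximizing over $\lambda$ yields
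\[
\hat R_\epsilon(\cS)\le V^\star_\epsilon-\tfrac12\Loss(\cS)+\beta.
\]
Let $\lambda^\star$ maximize $\mu^\star(\lambda)-\lambda\epsilon$. By Lemma~\ref{lem:screen}, some $\cT\in\cK$ has $\Delta(\cT,\lambda^\star)\le\tau$. Then~\eqref{eq:local} gives $\widehat V_\epsilon\ge V^\star_\epsilon-3\tau/2-\beta\ge V^\star_\epsilon-2\beta$. These two bounds imply~\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:expected}}
For (i), take $\tau=\tau_N$ and $\cK=\cL_\tau$. By~\eqref{eq:main}, the loss is at most $2\delta V^\star_\epsilon+10\beta$ with probability at least $1-\alpha$. For (ii), take $\tau=\sqrt{(1+w(0))/N}$ and $\cK=\cL$, which gives a loss of at most $6\beta$. In both cases, $\beta\le C(2\tau+\tau\log(1/\alpha)+\Lambda/N)$. Integrating over $\alpha\in(0,1)$ proves the claims. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Corollary~\ref{cor:expected} gives $\Risk\le C\tau_N$. Screening at level $\sigma_*$ settles every product other than~$1$. By Lemma~\ref{lem:screen} and (P2), the feasible line $\cF_{\sigma_*}\cup\{1\}$ loses at most $\sigma_*$ under every $Q$. This proves the upper bound.

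For the lower bound, put $s_i=\min\{r_i,1-r_i\}$. We use two lemmas, both under the assumptions of the theorem.

\begin{aplemma}[One Uncertain Product]\label{lem:two}
If $0<\tau\le\min\{s_j,N^{-1/2}\}$ for some $j\ge2$, then $\Risk\ge\tau/64$.
\end{aplemma}

\begin{aplemma}[Many Uncertain Products]\label{lem:many}
Let $\tau>0$ and $\cI\subseteq\cA\setminus\{1\}$. For $i\in\cI$, let $\nu_i\in\{\tau,2\tau,4\tau,\dots\}$ satisfy $\nu_i\le s_i$. If
\[
W:=\E\max_{\cS\in\cL}\sum_{i\in\cS\cap\cI}\nu_i\xi_i\ge N\tau^2,
\]
then $\Risk\ge c\tau$.
\end{aplemma}

To deduce the theorem, take any $0<t<\min\{\sigma_*,\tau_N\}$ and put $\tau=gt/2$. By (A2), $s_i\ge g\sigma_i$ for $i\ge2$. If $Nt^2\le4$, then Lemma~\ref{lem:two} applies to a product of stake $\sigma_*$.

Otherwise, let $\cI=\cA_t\setminus\{1\}$, and round each $g\sigma_i$ down to a number $\nu_i$ of the form $2^j\tau$. Then $\nu_i>g\sigma_i/2$. Since $t<\tau_N$, we have $w(t)>Nt^2-1$. Product~$1$ contributes at most one to the expected maximum defining $w(t)$. Hence
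\[
W\ge\frac g2(Nt^2-2)\ge\frac{gNt^2}4\ge N\tau^2,
\]
and Lemma~\ref{lem:many} applies. Letting $t$ increase to $\min\{\sigma_*,\tau_N\}$ proves the theorem. It remains to prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $z=\tau/8\le1/16$ and $q=z/(2(1-r_j))\le1/16$. Set $u_0=0$, and give utility $-1$ to every product not mentioned. Consider two distributions, indexed by $m=1/4\pm z$, with the following customer types:
\begin{itemize}
\item mass $m$ with $u_1=4\epsilon$;
\item mass $z/r_j\le1/8$ with $u_j=4\epsilon r_j$;
\item mass $q$ with $u_j=2M$ and $u_1=M$, where $M$ is large;
\item the remaining mass, at least $1/2$, who prefer the outside option to every product.
\end{itemize}
Let $1\in\cS$ and $y=\Ind\{j\in\cS\}$. The first two types contribute $(m+zy)\min\{1,4\lambda\epsilon\}$ to $\mu_\cS(\lambda)$. For each $\lambda>0$, the contribution of the third type increases to $q-zy/2$ as $M\to\infty$. By~\eqref{eq:dual},
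\[
\lim_{M\to\infty}R_\epsilon(\cS;Q)=[m+zy-1/4]_++q-zy/2.
\]
In the limit, offering $j$ gains $z/2$ when $m=1/4+z$ and loses $z/2$ when $m=1/4-z$. Omitting product~$1$ cannot help, by (P2). Both $\{1\}$ and $\{1,j\}$ are feasible, by (A1).

The $\chi^2$ divergence between the two distributions is at most $(2z)^2(16/3+2)\le\tau^2/2$. The Kullback--Leibler divergence between the samples is thus at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any rule therefore decides wrongly about $j$ with average probability at least $1/4$. Letting $M\to\infty$ gives $\Risk\ge z/8$.
\end{proof}

For the remaining lower bounds, we describe customers by rankings. Represent each ranking by a utility vector with $u_0=0$ whose consecutive values differ by $M$. Then $\phi_{\cS,\lambda}$ is at most the price of the chosen alternative, with equality at $\lambda=1/M$. For any distribution $P$ on such vectors, the ordinary expected revenue $R(\cS;P)$ therefore satisfies
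\begin{equation}\label{eq:embed}
R(\cS;P)-\epsilon/M\le R_\epsilon(\cS;P)\le R(\cS;P).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
By~\eqref{eq:embed} with $M\to\infty$, it suffices to bound the loss in ordinary revenue, averaged over a prior on populations. Set $D=640$, $\kappa=1/(40D)$, and $\gamma_i=\kappa\tau/\nu_i\le\kappa$. Write $\nu(\cS)=\sum_{i\in\cS\cap\cI}\nu_i$.

\emph{The population.} Each $i\in\cI$ has a parameter $\theta_i\in\{-1,0,1\}$ and an arc of length $a_i$ on a circle of circumference one. A customer's \emph{profile} has three independent parts: a uniform point $x$ on the circle, a uniform $y\in[0,1]$, and a type, premium or ordinary, with probability $1/2$ each. The customer \emph{tests} product $i$ if $x$ lies in its arc and $y\le\nu_i$. This has probability $a_i\nu_i$.

Given her profile, the customer tosses an independent coin for each $i\in\cI$. The coin is fair unless she tests $i$. In that case, heads has probability $1/2+\gamma_i\theta_i$ if she is ordinary and $1/2-\gamma_i\theta_i$ if she is premium. She \emph{accepts} $i$ if $x$ lies in its arc, its coin shows heads, and
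\[
y\le r_i\ \ \text{(premium)},\qquad y\le1-r_i\ \ \text{(ordinary)}.
\]
She ranks the accepted products first, in increasing order of price with ties broken by index. Next comes product~$1$ if she is premium, and then the outside option. All other products follow in a fixed order.

We claim that
\begin{align}
R(\cS;Q)&\le\tfrac12+\kappa\tau\sum_{i\in\cS\cap\cI}a_i|\theta_i|&&\text{for every }\cS,\label{eq:gadup}\\
R(\cS;Q)&=\tfrac12+\tfrac{\kappa\tau}2\sum_{i\in\cS\cap\cI}a_i\theta_i&&\text{if $1\in\cS$ and the arcs of $\cS\cap\cI$ are disjoint.}\label{eq:gadeq}
\end{align}
Adding product~$1$ cannot lower revenue, so assume $1\in\cS$. First let $\theta=0$, and condition on $x$ and the coins. Call $i\in\cS\cap\cI$ active if its arc contains $x$ and its coin shows heads. With no active product, the conditional revenue is $1/2$. Otherwise, let $j$ be the first active product in the price order. An ordinary customer who rejects $j$ rejects every active product, so she yields $r_j(1-r_j)$ in expectation. A premium customer yields at most $r_j^2+1-r_j$, with equality if only $j$ is active. These two expressions average to $1/2$. This proves both claims for $\theta=0$.

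For general $\theta$, couple the coins with fair ones. The coin of $i$ differs from its fair counterpart with probability $a_i\nu_i\gamma_i|\theta_i|=\kappa\tau a_i|\theta_i|$, which gives~\eqref{eq:gadup}. A customer who tests $i$ meets the acceptance condition on $y$, because $\nu_i\le s_i$. With disjoint arcs, the bias of coin $i$ therefore changes revenue by exactly $a_i\nu_i\gamma_i\theta_i\,(r_i+(1-r_i))/2$. This gives~\eqref{eq:gadeq}.

In both cases below, we allow the rule to see the arcs and all sampled profiles and coins. These determine the sampled rankings.

\emph{Case 1: some feasible line has $\nu(\cS)\ge W/D$.} By (A1), there is a set $\cI_0\subseteq\cI$ with $\cI_0\cup\{1\}\in\cL$ and $\nu(\cI_0)\ge W/(2D)$. Build the population on $\cI_0$, with disjoint arcs of lengths $a_i=\nu_i/\nu(\cI_0)$ and independent uniform signs $\theta_i$. By~\eqref{eq:gadeq}, a line loses at least $\kappa\tau a_i/2$ for each $i$ that it omits when $\theta_i=1$ or offers when $\theta_i=-1$.

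The divergence between coins with parameters $1/2\pm\gamma_i$ is at most $22\gamma_i^2$. The divergence between two sample laws that differ only in $\theta_i$ is therefore at most
\[
22Na_i\nu_i\gamma_i^2=\frac{22\kappa^2N\tau^2}{\nu(\cI_0)}\le44D\kappa^2\le\frac12.
\]
By Pinsker's inequality, each decision is wrong with probability at least $1/4$. The average loss is at least $\kappa\tau/8$.

\emph{Case 2: every feasible line has $\nu(\cS)<W/D$.} Independently for each $i\in\cI$, draw a level $\ell_i\in\{1,2,\dots\}$ and then $\theta_i\in\{0,1\}$, with
\[
\PP(\ell_i=\ell)=2^{-\ell},\qquad\PP(\theta_i=1\mid\ell_i)=2^{-\ell_i}.
\]
Give the arc length $a_i=\min\{\nu_i\ell_i/W,\,1/8\}$ and an independent uniform location. Reveal the levels to the rule as well. We show that the best line gains at least $\kappa\tau/64$ over $1/2$ on average, while any rule gains at most $\kappa\tau/128$.

\emph{Revenue of the best line.} Define
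\[
F=\max_{\cS\in\cL}\sum_{i\in\cS\cap\cI}\nu_i\ell_i\theta_i,
\qquad
G=\max_{\cS\in\cL}\sum_{i\in\cS\cap\cI}\nu_i\xi_i .
\]
For integers $k\ge1$, we have $\PP(\ell_i\theta_i\ge k)=\frac43 4^{-k}\in[e^{-2k},e^{-k}]$. Thus $\ell_i\theta_i$ lies stochastically between $\lfloor\xi_i/2\rfloor$ and $\xi_i$. It follows that $\E F\le W$, and that $F\ge G/2-W/D$ under a suitable coupling.

The Poincar\'e inequality for independent mean-one exponentials states that $\operatorname{Var}f\le4\E\|\nabla f\|_2^2$ for Lipschitz $f$ \citep{bobkov1997}. Here $\|\nabla G\|_2\le\max_{\cS\in\cL}\nu(\cS)\le W/D$ almost everywhere. Chebyshev's inequality gives $\PP(G<3W/4)\le64/D^2$. Hence $\PP(F\ge W/4)\ge1/2$.

Suppose $F\ge W/4$. By (A1), there is a set $\cT\subseteq\{i\in\cI:\theta_i=1\}$ with $\cT\cup\{1\}\in\cL$ and $\sum_{i\in\cT}\nu_i\ell_i\ge W/8$. Its total arc length is at least $1/8$. Pass to a subset whose total length lies in $[1/8,1/4]$, chosen without looking at the arc locations. Order its arcs by decreasing length, and discard each arc that meets an earlier one. Arc $i$ meets an earlier arc $j$ with probability $a_i+a_j\le2a_j$, so it is discarded with probability at most $1/2$. The remaining arcs are disjoint and have expected total length at least $1/16$. When $F<W/4$, use the line $\{1\}$. By~\eqref{eq:gadeq},
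\begin{equation}\label{eq:oracle}
\E\max_{\cS\in\cL}R(\cS;Q)\ge\frac12+\frac{\kappa\tau}{64}.
\end{equation}

\emph{Revenue of any rule.} Let $\omega$ be the list of the $N$ sampled profiles, which is independent of the prior. Let $n_i$ count the sampled customers who test $i$. Suppose $\nu_i=2^j\tau$, and condition on $\ell_i=\ell$. Then $n_i$ is binomial with mean at most $N\nu_i^2\ell/W\le\ell4^j$. Hence $\E e^{n_i}\le e^{2\ell4^j}$, and
\[
\PP(n_i>5D\ell4^j\mid\ell_i=\ell)\le e^{-3D\ell4^j}.
\]
Let $p_{j,\ell}(\omega)$ be the same probability conditional also on $\omega$. It depends on $i$ only through $j$. Call $\omega$ \emph{typical} if $p_{j,\ell}(\omega)\le e^{-2D\ell4^j}$ for all pairs $(j,\ell)$ that can occur. By Markov's inequality,
\[
\PP(\omega\text{ is not typical})\le\sum_{j\ge0}\sum_{\ell\ge1}e^{-D\ell4^j}\le\sum_{j\ge0}\sum_{\ell\ge1}e^{-D(\ell+j)}\le\frac1D.
\]

Fix a typical $\omega$. Given $\omega$, the level, parameter, arc, and coins of each product are independent of those of the other products. The likelihood ratio of $\theta_i=1$ against $\theta_i=0$ is
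\[
\mathrm{LR}_i=\prod_{t=1}^{n_i}(1+2\gamma_i\chi_t).
\]
Here $\chi_t=1$ if the $t$-th testing customer's coin shows the face favored by $\theta_i=1$, and $\chi_t=-1$ otherwise. Given the level, arc, and $\theta_i$, the $\chi_t$ are independent with mean $2\gamma_i\theta_i$.

If $\ell_i=\ell$ and $n_i\le5D\ell4^j$, then $\gamma_i^2n_i\le\ell/(320D)$, and so
\[
\log\mathrm{LR}_i\le\frac\ell{12}+2\gamma_i\sum_t(\chi_t-\E\chi_t).
\]
For $\mathrm{LR}_i$ to exceed $2^{\ell/2}$, the last term must exceed $\ell/4$. By Hoeffding's inequality, this has probability at most $\exp(-\ell^2/(128\gamma_i^2n_i))\le e^{-2D\ell}$.

Set $Y_i=\ell_i\Ind\{\mathrm{LR}_i>2^{\ell_i/2}\}$. For every integer $k\ge1$, we have shown that
\[
\PP(Y_i\ge k\mid\omega)\le2e^{-2Dk}\le e^{-Dk}.
\]
Given $\omega$, the $Y_i$ are thus independent and stochastically dominated by $\xi_i/D$.

Let $\pi_i$ be the posterior probability that $\theta_i=1$, given everything revealed. By Bayes' rule, $\pi_i\le2^{1-\ell_i}\mathrm{LR}_i$. Since $\pi_i\le1$ and $2\ell\,2^{-\ell/2}\le3$, we get $\ell_i\pi_i\le3+Y_i$. Any rule $\widehat\cS$ therefore satisfies
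\[
\E\Big[\sum_{i\in\widehat\cS\cap\cI}\nu_i\ell_i\theta_i\,\Big|\,\omega\Big]
=\E\Big[\sum_{i\in\widehat\cS\cap\cI}\nu_i\ell_i\pi_i\,\Big|\,\omega\Big]
\le\frac{3W}D+\frac WD.
\]
If $\omega$ is not typical, the left side is at most $\E F\le W$. Its overall mean is thus at most $5W/D=W/128$. By~\eqref{eq:gadup} and $a_i\le\nu_i\ell_i/W$,
\[
\E R(\widehat\cS;Q)\le\frac12+\frac{\kappa\tau}{128}.
\]
Comparing with~\eqref{eq:oracle}, the average loss is at least $\kappa\tau/128$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}
For (i), we have $\sigma_1=0$ and $(1-2^{-a})i^{-a}\le\sigma_i\le i^{-a}$ for $i\ge2$. Hence $\sigma_*\asymp1$. For $A^{-a}\le\tau\le1$, summation shows that $1+w(\tau)$ has order $\tau^{1-1/a}$, $\log(e/\tau)$, or $1$ in the three cases. Each stated rate $\tau_0$ lies in this range and satisfies $1+w(\tau_0)\asymp N\tau_0^2$. Since $w$ is nonincreasing, $\tau_N\asymp\tau_0$.

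For (ii), we have $\sigma_i\ge g$ for $i\ge2$. For $\tau<g$, apply Lemma~\ref{lem:entropy} to a uniformly random line. This gives $w(\tau)\ge g(\log|\cL|-\log2)$, so
\[
\min\big\{g,\sqrt{g\log|\cL|/N}\big\}\le\tau_N\le\sqrt{(1+\log|\cL|)/N}.
\]
Both parts now follow from Theorem~\ref{thm:minimax}. \qed

\subsection{Proof of Proposition~\ref{prop:saa}}
Assume $n\ge1$, and select $m=\min\{n,N\}$ products priced at most $1/4$. For each selected $i$, create two customer types of mass $1/(2N)$. The first has a ranking that begins $(i,0)$, and the second has one that begins $(i,1,0)$. All other customers rank the outside option first. Use utility gaps $M$ so large that $\epsilon/M<\min\{r_A/N,\,1/(160N)\}$.

Suppose the sample contains the first type of product $i$ but not the second. Then adding $i$ to any line that lacks it raises ordinary empirical revenue by at least $r_i/N$. By~\eqref{eq:embed}, every maximizer of $\hat R_\epsilon$ contains $i$. This event has probability
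\[
\Big(1-\frac1{2N}\Big)^N-\Big(1-\frac1N\Big)^N\ge\frac12-\frac1e>\frac18.
\]
In the population, the line $\{1\}$ earns $1/(2N)$ from each pair of types, and no line earns more. A line containing $i$ earns $r_i/N\le1/(4N)$ from the pair of $i$. By~\eqref{eq:embed}, the expected loss is at least $m/(32N)-\epsilon/M\ge m/(40N)$. \qed

\subsection{Proof of Proposition~\ref{prop:calls}}
Let $\lambda^\star\in(0,\lambda^u]$ maximize $h$. Since $h(0)=0$, we have $V\le L^+\lambda^\star$. Concavity of $\hat\mu_\cS$ for an optimal line and the lower slope bound give
\begin{equation}\label{eq:window}
h(\lambda)\ge\frac{\lambda}{\lambda^\star}V\quad(\lambda\le\lambda^\star),
\qquad
h(\lambda)\ge V-\epsilon(\lambda-\lambda^\star)\quad(\lambda^\star\le\lambda\le\lambda^u).
\end{equation}

First evaluate $h$ at $\lambda^u,\lambda^u/2,\dots$, and let $v$ be the maximum of zero and the values seen so far. Stop as soon as the current point $\lambda$ satisfies $K\lambda\le v$. If $\lambda\le\lambda^\star$, then~\eqref{eq:window} gives $v\ge V/2$. If $\lambda>\lambda^\star$, eliminating $\lambda^\star$ between~\eqref{eq:window} and $V\le L^+\lambda^\star$ gives $V\le v+K\lambda$. In either case, the phase ends with $V/2\le v\le V$, and it ends no later than the first point with $K\lambda\le V/2$. It uses at most $2+\log_2(1+2x)$ calls.

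Next keep $v$ fixed, and set $a_0=v/L^+\le\lambda^\star$ and $a_{j+1}=(1+\delta)a_j+\delta v/\epsilon$. Evaluate $h$ at every $a_j<\lambda^u$. Choose $j$ with $a_j\le\lambda^\star<a_{j+1}$. If $\lambda^\star\le(1+\delta)a_j$, then $h(a_j)\ge(1-\delta)V$ by~\eqref{eq:window}. Otherwise, $a_{j+1}-\lambda^\star\le\delta v/\epsilon$, and $h(\min\{a_{j+1},\lambda^u\})\ge(1-\delta)V$. The line returned by the best call therefore has the required value.

Finally, $a_j+v/\epsilon=(1+\delta)^jv/K$. Since $K\le\epsilon$ and $v\ge V/2$, we have $a_j\ge\lambda^u$ once $(1+\delta)^j\ge1+2x$. Using $\log(1+\delta)\ge\delta\log2$, the two phases together need at most $4+3\delta^{-1}\log(1+2x)$ calls. \qed

\end{document}
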